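# The price of max-pooling in computable Lipschitz bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pintore and Després bound the Lipschitz constant of a convolutional network by computable majorants of an ideal bound $K$, the largest gradient norm over all activation and pooling patterns. Their two treatments of max-pooling lose factors which grow with the number $q$ of entries in a window, and they recommend the $l^1$ norm to avoid these factors. We determine how much of this loss can be removed. In the $l^\infty$ norm, unless P = NP, every certified bound computable in polynomial time loses a factor $\sqrt q$ per pooling layer in the worst case. This holds up to a single global factor 2, which disappears under the Unique Games Conjecture. Conversely, a semidefinite program loses at most $\sqrt q+9$ per layer, whatever the widths. The $l^1$ norm saves the factor of the first nonlinear layer and of no other.

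## 1. Introduction

A robustness certificate based on a Lipschitz constant is only useful if the constant is estimated accurately. The exact constant $L$ of a ReLU network is hard to compute and even to approximate [20, 8]. The usual target is therefore the larger quantity $K$, in which every nonlinear unit chooses its state freely.

Pintore and Després [17] refine a splitting of Combettes and Pesquet [5] into computable majorants of $K$, the best of which they call $K_4$. They extend these bounds to max-pooling in two ways, called explicit and implicit. They observe that large windows may be a difficulty, and that the extra constants in their splitting of a maximum vanish in the $l^1$ norm. This raises the question of whether the dependence on the window comes from the splitting, from the norm, or from the problem itself.

Let $q_1,\dots,q_\ell$ be the window sizes of the nonlinear layers, a ReLU layer counting as $q_r=2$. Let $\alpha_p$ be the best factor $\alpha$ for which a polynomial-time algorithm can always return a number $B$ with $L\le B\le\alpha K$ in the $l^p$ norm. Our results are the following, with P ≠ NP assumed in the lower bounds.

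- In the $l^\infty$ norm,
$$c_\star\prod_{r=1}^{\ell}\sqrt{q_r}\ \le\ \alpha_\infty\ \le\ \prod_{r=1}^{\ell}(\sqrt{q_r}+9).$$
Here $c_\star$ is an absolute constant. One has $c_\star\ge1/2$ by [11], and $c_\star=1$ is the Unique Games Conjecture, a proof of which is announced in [15].
- In the $l^1$ norm, exactly the first window drops out:
$$c_\star\prod_{r=2}^{\ell}\sqrt{q_r}\ \le\ \alpha_1\ \le\ 9\prod_{r=2}^{\ell}(\sqrt{q_r}+9).$$
This lower bound holds in every $l^p$ norm.
- For a sum of maxima of $q$ linear forms, the best polynomial-time approximation factor for the *true* $l^\infty$ Lipschitz constant lies between $c_\star\sqrt q$ and $\sqrt q+9$.

The two new ingredients are a hardness gadget which evaluates bounded polynomials outside the cube, and a Grothendieck inequality for pooling windows with the sharp leading term $\sqrt q$.

Section 2 gives the setting and reviews earlier work. Section 3 proves the lower bounds, and Section 4 constructs the matching certified bound. Section 5 treats examples in closed form, and Section 6 concludes.

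**Notation.** We write $[q]=\{1,\dots,q\}$ and $R(t)=\max(t,0)$. Matrix norms are induced norms. The mean of a family $h=(h_1,\dots,h_q)$ is $\bar h$. For $h\in\mathbb R^q$ we set
$$\operatorname{rad}(h)=\tfrac12\big(\max_a h_a-\min_a h_a\big).$$
We denote by $\mathcal H$ the real Hilbert space $l^2(\mathbb N)$. Matrices act on families of vectors of $\mathcal H$ by $(Av)_a=\sum_iA_{ai}v_i$.

## 2. Neural networks with max-pooling layers

We consider networks
$$g=f_\ell\circ T_\ell\circ f_{\ell-1}\circ\dots\circ T_1\circ f_0,\qquad f_r(x)=W_rx+b_r,\qquad \ell\ge1.$$
The affine maps cover dense, convolutional and average-pooling layers. Their matrices and biases are rational and are given explicitly. Each $T_r$ is either a max-pooling layer whose windows have $q_r\ge2$ entries, or a ReLU layer, for which we put $q_r=2$. The *type* of $g$ records the kind of each $T_r$ and the numbers $q_r$. It does not restrict the widths.

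Since $R(t)=\max(t,0)$, a ReLU unit is a window whose second entry is zero. Copying entries into their windows is a linear operation, which we absorb into $f_{r-1}$. We may thus assume that
$$T_r:(\mathbb R^{q_r})^{n_r}\to\mathbb R^{n_r},\qquad (T_rh)_u=\max_{a\in[q_r]}h_{u,a}.$$
The input dimension is $n_0$. Let $\mathcal S_r$ be the set of *selection matrices*, that is, of maps $(Sh)_u=h_{u,a(u)}$ with arbitrary indices $a(u)$.

**Definition 2.1 (Ideal bound).**
$$K=\max_{S_1\in\mathcal S_1,\dots,S_\ell\in\mathcal S_\ell}\|W_\ell S_\ell W_{\ell-1}\cdots S_1W_0\|.$$

Every affine piece of $g$ has a gradient of this form, so $L\le K$. For fully-connected networks this is the quantity $K$ of [17]. For disjoint pooling windows it is their $K^{\rm impl}$. If windows overlap, we let them select independently.

**Definition 2.2 (Best computable factor).** For a fixed type and $1\le p\le\infty$, let $\alpha_p$ be the infimum of the numbers $\alpha$ with the following property. Some deterministic polynomial-time algorithm returns, for every network of this type, a number $B$ such that $L\le B\le\alpha K$ in the $l^p$ norm.

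**Remark 2.3 (Complexity).** The algorithm may use the biases, and its running time may depend arbitrarily on the type. In particular, the sums of $2^\ell$ terms used in [17] are allowed.

### 2.1. Previous works

The maximum of $q$ numbers has Lipschitz constant 1 in every $l^p$ norm. The explicit approach of [17, Section 3.1] iterates the identity $\max(x_1,x_2)=\frac12(x_1+x_2)+\frac12|x_1-x_2|$ and bounds this constant by $2^{(q-1)(1-1/p)}$. The implicit approach [17, Section 3.3] splits the gradient as $e_a=\frac12\mathbf 1+\frac12(2e_a-\mathbf 1)$, and the triangle inequality then gives $q^{1-1/p}$. Both values are exact for $p=1$. For a whole network, however, $K_4/K$ is not bounded in terms of the type (see Section 5.2).

Semidefinite Lipschitz bounds go back to [19, 6], and versions covering max-pooling are given in [16]. The closest result to ours is due to Wang, Prakriya and Jha [21]. For one hidden ReLU layer and the $l^\infty$ norm, they show that computing $K$ is MAXSNP-hard, and they approximate it within the Grothendieck constant $K_G$, following [1]. Tight hardness results for the underlying matrix norms are in [18, 3], and [2] relates the approximability of more general norms to type and cotype. We know of no earlier work which determines how $\alpha_p$ depends on the windows.

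We use two results from this literature.

**Theorem 2.4 (Grothendieck's inequality, with Krivine's estimate [13]).** There is a constant $K_G<1.783$ such that, for every real matrix $A$ and all vectors $y_j,w_i$ in the unit ball of a real Hilbert space,
$$\sum_{j,i}A_{ji}\langle y_j,w_i\rangle\le K_G\max_{\|x\|_\infty\le1}\|Ax\|_1 .$$

A *unique game* with alphabet $[k]$ consists of two disjoint finite sets $U,V$ and a rational probability distribution on triples $(u,v,\pi)$, where $u\in U$, $v\in V$ and $\pi$ is a permutation of $[k]$. A labelling $\lambda:U\cup V\to[k]$ satisfies the triple if $\lambda(u)=\pi(\lambda(v))$. The *value* of the game is the largest probability of satisfaction.

Call $c\in(0,1)$ *admissible* if, for every $\eta\in(0,c)$, there is $k$ for which it is NP-hard to distinguish games of value at least $c$ from games of value at most $\eta$. Let $c_\star$ be the supremum of the admissible numbers.

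**Theorem 2.5 (Consequence of the 2-to-2 Games Theorem [11]).** One has $c_\star\ge1/2$.

The statement $c_\star=1$ is Khot's conjecture [9]. The preprint [15] announces a proof of it. None of our proofs depends on that preprint.

## 3. Lower bounds

We follow the standard pattern of reductions from unique games [10]. As in [18], the test is a signed linear operator. Tests built on linear functions, as in [3], or on pairwise independent predicates [4], meet an obstacle here: $Q$ independent standard Gaussians already have a maximum of order $\sqrt{\log Q}$, and this factor is lost. We avoid the loss by evaluating a polynomial bounded on $[-1,1]^k$ at sparse points whose nonzero coordinates are close to $\sqrt Q$. A coordinate function can be large at such points, whereas a polynomial without influential coordinates stays essentially in $[-1,1]$.

### 3.1. Polynomials evaluated outside the cube

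Fix an integer $Q\ge2$ and a rational $\theta\in(0,\sqrt Q)$, and put $\mu=\theta/Q$. Let $Z\in\mathbb R^k$ have independent coordinates, equal to $\theta$ with probability $1/Q$ and to $0$ otherwise. Let $X\in\{\pm1\}^k$ have independent coordinates of mean $\mu$. Then $\mathbb EZ_i=\mu$ and
$$\rho^2:=\frac{\operatorname{Var}Z_i}{\operatorname{Var}X_i}=\frac{\theta^2/Q-\mu^2}{1-\mu^2}\in(0,1).$$
We expand a multilinear polynomial $F$ on $\mathbb R^k$, and define its influences up to degree $d$, by
$$F(z)=\sum_{J\subset[k]}\hat F(J)\prod_{i\in J}\frac{z_i-\mu}{\sqrt{1-\mu^2}},\qquad I_i^d(F)=\sum_{J\ni i,\ |J|\le d}\hat F(J)^2.$$
We call $F$ *bounded* if $|F|\le1$ on $\{\pm1\}^k$, and hence on $[-1,1]^k$. In this case $\sum_J\hat F(J)^2=\mathbb EF(X)^2\le1$. It follows that $I_i^d(F)\le1$ and $\sum_iI_i^d(F)\le d$.

The next lemma is an application of the invariance principle of Mossel, O'Donnell and Oleszkiewicz [14]. We include their argument in the form needed here.

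**Lemma 3.1.** Every bounded $F$ satisfies $\mathbb EF(Z)^2\le1$. Moreover, for every $\varepsilon>0$ there are $d\ge1$ and $\tau>0$, independent of $k$, such that every bounded $F$ with $\max_iI_i^d(F)\le\tau$ satisfies
$$\mathbb E\,R(|F(Z)|-1)\le\varepsilon .$$

*Proof.* Let $\zeta_i$ and $\xi_i$ be $Z_i$ and $X_i$ normalized to mean 0 and variance 1. They are bounded by some $b\ge1$ depending only on $Q$ and $\theta$. Put
$$P(t)=\sum_J\rho^{|J|}\hat F(J)\prod_{i\in J}t_i .$$
Then $P(\zeta)=F(Z)$, which proves the first claim. On the other hand,
$$P(\xi)=F\big((1-\rho)\mu\mathbf 1+\rho X\big)\in[-1,1].\tag{3.1}$$

We first record a moment estimate. Let the $t_i$ be independent, with mean 0, variance 1 and $|t_i|\le b$. For multilinear $D$ of degree at most $d$,
$$\mathbb ED(t)^4\le C^d\big(\mathbb ED(t)^2\big)^2,\qquad C=16b^2.\tag{3.2}$$
Indeed, write $D=D_0+t_kD_1$ and $m_j=\mathbb ED_j^2$. We have $|\mathbb Et_k^3|\le b$, $\mathbb Et_k^4\le b^2$ and $4b|D_0D_1^3|\le2D_0^2D_1^2+2b^2D_1^4$. The Cauchy–Schwarz inequality and induction on $k$ give
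$$\begin{aligned}\mathbb ED^4&\le\mathbb ED_0^4+8\,\mathbb ED_0^2D_1^2+3b^2\,\mathbb ED_1^4\\&\le C^d\big(m_0^2+8C^{-1/2}m_0m_1+3b^2C^{-1}m_1^2\big)\le C^d(m_0+m_1)^2 .\end{aligned}$$

Let $\psi_0(t)=R(|t|-1)$. By mollification, choose $\psi$ with bounded third derivative and $|\psi-\psi_0|\le\varepsilon/8$. Choose $d$ with $\rho^d\le\varepsilon/8$, and let $P_d$ be the part of $P$ of degree at most $d$. Both at $\zeta$ and at $\xi$, the difference $P-P_d$ has $L^2$ norm at most $\rho^d$. Since $\psi_0$ is 1-Lipschitz, (3.1) gives
$$\mathbb E\psi_0(F(Z))\le\frac\varepsilon2+\big|\mathbb E\psi(P_d(\zeta))-\mathbb E\psi(P_d(\xi))\big| .$$

Now replace $\zeta_i$ by $\xi_i$, one index at a time. At step $i$, write $P_d=A+t_iD$, where $A$ and $D$ depend only on the other variables and $\mathbb ED^2\le I_i^d(F)$. Expand $\psi$ around $A$ to second order. The first two moments of $\zeta_i$ and $\xi_i$ agree, so the expectation changes by at most
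$$\frac b3\|\psi'''\|_\infty\,\mathbb E|D|^3\le\frac b3\|\psi'''\|_\infty C^d\,I_i^d(F)^{3/2},$$
where we used (3.2). The sum over $i$ is at most $\frac b3\|\psi'''\|_\infty C^dd\sqrt\tau$. This is less than $\varepsilon/2$ for small $\tau$. ∎

### 3.2. Averages of maxima

**Proposition 3.2.** Let $c$ be admissible and let $\varepsilon>0$. Given finitely many rational matrices $A_w\in\mathbb R^{Q\times N}$ and a rational probability distribution on the indices $w$, it is NP-hard to distinguish between the following cases.

- (Yes) Some $\sigma\in\{\pm1\}^N$ satisfies $\mathbb E_w\max_a(A_w\sigma)_a\ge c\theta$.
- (No) Every $x\in[-1,1]^N$ satisfies $\mathbb E_w\|A_wx\|_\infty\le1+\varepsilon$.

*Proof.* Take $d$ and $\tau$ from Lemma 3.1 for the accuracy $\varepsilon/(2Q)$. Fix $\eta\in(0,c)$ with $\eta\le\varepsilon\tau^2/(8d\sqrt Q)$. Then fix an alphabet size $k$ for which the values $c$ and $\eta$ are hard to distinguish.

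Given a game, index the coordinates of $x$ by the pairs $(v,s)\in V\times\{\pm1\}^k$. Let $G_v$ be the multilinear polynomial with $G_v(s)=x_{v,s}$. Averaging over the triples of the game with first component $u$, put
$$F_u(z)=\mathbb E\big[G_v(z_{\pi(1)},\dots,z_{\pi(k)})\,\big|\,u\big].$$
The indices are $w=(u,\omega)$, where $u$ follows its marginal distribution and $\omega$ is independent and uniform in $[Q]^k$. Define
$$(A_wx)_a=F_u(z^a),\qquad z^a_i=\begin{cases}\theta&\text{if }\omega_i=a,\\0&\text{otherwise.}\end{cases}$$
This is linear in $x$ with rational coefficients. The construction takes polynomial time because $k$ and $Q$ are constants. Each point $z^a$ has the law of $Z$.

Suppose that a labelling $\lambda$ has value at least $c$. Take $\sigma_{v,s}=s_{\lambda(v)}$, so that $F_u(z)=\mathbb E[z_{\pi(\lambda(v))}\mid u]$. All coordinates of $z^a$ are nonnegative. Hence, for $a=\omega_{\lambda(u)}$,
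$$F_u(z^a)\ge\theta\,\mathbb P\big[\pi(\lambda(v))=\lambda(u)\mid u\big].$$
Averaging over $w$ gives the Yes case.

Suppose now that the value is at most $\eta$, and let $x\in[-1,1]^N$. All $G_v$ and $F_u$ are bounded. Call $u$ *influential* if $I_i^d(F_u)>\tau$ for some $i$, and label it by one such $i$. Let $\nu$ be the probability that $u$ is influential. Label each $v$ by a uniformly random element of the list $\{j:I_j^d(G_v)\ge\tau/2\}$, which has at most $2d/\tau$ elements. Choose all remaining labels arbitrarily.

For an influential $u$, convexity of the influences gives
$$\tau<\mathbb E\big[I^d_{\pi^{-1}(\lambda(u))}(G_v)\,\big|\,u\big].$$
Influences are at most 1, so $\pi^{-1}(\lambda(u))$ belongs to the list of $v$ with conditional probability at least $\tau/2$. The expected value of our labelling is therefore at least $\nu\tau^2/(4d)$. Thus $\nu\le4d\eta/\tau^2\le\varepsilon/(2\sqrt Q)$.

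By Lemma 3.1, every $u$ satisfies
$$\mathbb E_\omega\max_a|F_u(z^a)|\le\Big(\sum_a\mathbb E_\omega F_u(z^a)^2\Big)^{1/2}\le\sqrt Q,$$
and every $u$ which is not influential satisfies
$$\mathbb E_\omega\max_a|F_u(z^a)|\le1+\sum_a\mathbb E_\omega R(|F_u(z^a)|-1)\le1+\frac\varepsilon2 .$$
Hence $\mathbb E_w\|A_wx\|_\infty\le1+\varepsilon/2+\nu\sqrt Q\le1+\varepsilon$. ∎

### 3.3. Deep networks

**Theorem 3.3.** Assume P ≠ NP. For every type,
$$\alpha_\infty\ge c_\star\prod_{r=1}^\ell\sqrt{q_r}\qquad\text{and}\qquad\alpha_p\ge c_\star\prod_{r=2}^\ell\sqrt{q_r}\quad(1\le p\le\infty).$$

*Proof.* Put $Q=q_1\cdots q_\ell$. We define a map $\mathcal C:\mathbb R^Q\to\mathbb R$ in $\ell$ steps. Step $r$ divides the current vector into groups of $q_r$ entries. If $T_r$ is a pooling layer, each group is replaced by its maximum. If $T_r$ is a ReLU layer, each pair $(h_1,h_2)$ is replaced by
$$R(h_+)+R(-h_+)+R(h_-)+R(-h_-)=\max(|h_1|,|h_2|),\qquad h_\pm=\tfrac12(h_1\pm h_2).$$
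The map $\mathcal C$ is positively homogeneous, and $\mathcal C(h)\ge\max_ah_a$.

When the selections are frozen, each step becomes a linear map of $l^\infty$ norm at most 1. This is clear for pooling. A frozen ReLU step returns $s_+h_++s_-h_-$ with $|s_\pm|\le1$, and $|h_+|+|h_-|=\max(|h_1|,|h_2|)$.

Given an instance of Proposition 3.2, consider
$$g(x)=\mathbb E_w\,\mathcal C(A_wx).$$
This is a network of the prescribed type. In the $l^\infty$ norm, the Yes case gives $L\ge g(\sigma)-g(0)\ge c\theta$, and the No case gives $K\le1+\varepsilon$. Any $B$ with $L\le B\le\alpha K$ therefore separates the two cases when $\alpha(1+\varepsilon)<c\theta$. If $\alpha<c_\star\sqrt Q$, we can choose $c$, $\theta$ and $\varepsilon$ so that this holds. The first inequality follows.

The second inequality is trivial for $\ell=1$. For $\ell\ge2$, build $g$ from the layers $2,\dots,\ell$, with $Q=q_2\cdots q_\ell$ and $\varepsilon$ rational. Set
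$$\tilde g(t,y)=g\big((|t+\varepsilon y_i|-2)_{i\le N}\big),\qquad(t,y)\in\mathbb R^{1+N}.$$
The first layer computes $|h|$, either as $R(h)+R(-h)$ or as the maximum of the window $(h,-h,\dots,-h)$. With frozen selections, this stage has norm at most $1+\varepsilon$ from $l^p$ to $l^\infty$. So $K\le(1+\varepsilon)^2$ in the No case.

In the Yes case, choose $\varepsilon y_i=2\sigma_i+1$. For $|t|\le1$ we have $|t+\varepsilon y_i|-2=(1+t)\sigma_i$, and hence $\tilde g(t,y)=(1+t)g(\sigma)$. Thus $L\ge c\theta$ in every $l^p$ norm, and we conclude as before. ∎

## 4. A new certified bound

We now show that Theorem 3.3 is sharp for large windows. Like [5, 17], we split each nonlinearity into a fixed part and a deviation. Our fixed part is average pooling, and we let the deviations take values in $\mathcal H$. Until Theorem 4.7, the norm is $l^\infty$.

### 4.1. A Grothendieck inequality for pooling windows

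**Definition 4.1.** For $h\in\mathcal H^q$, let
$$\Psi(h)=\sup\Big\{\sum_a\langle\eta_a,h_a\rangle:\ \eta_1,\dots,\eta_q\in\mathcal H\text{ pairwise orthogonal},\ \sum_a\|\eta_a\|^2\le1\Big\},$$
and let $\Phi(h)=\Psi(h_1-\bar h,\dots,h_q-\bar h)$.

Both functions are seminorms, and $\Psi(h)\le\sqrt q\max_a\|h_a\|$. In the supremum defining $\Phi$, replacing $\eta_a$ by $\eta_a-\bar\eta$ does not change the sum. Orthogonality gives
$$\sum_a\|\eta_a-\bar\eta\|^2\le1-\frac1q.\tag{4.1}$$
Taking a single nonzero $\eta_a$ for the lower bound, we obtain
$$\max_a\|h_a-\bar h\|\le\Phi(h)\le\Big(\frac{q-1}q\sum_a\|h_a-\bar h\|^2\Big)^{1/2}.\tag{4.2}$$

Define
$$\kappa(q)=\min\big\{K_G\sqrt{q-1},\ \sqrt q+\sqrt2\,\pi K_G\big\}<\sqrt q+7.93 .$$

**Lemma 4.2.** Let $A_1,\dots,A_n\in\mathbb R^{q\times N}$, and let $v_1,\dots,v_N$ lie in the unit ball of $\mathcal H$. Then
$$\sum_u\Phi(A_uv)\le\kappa(q)\,\Gamma,\qquad\text{where}\quad\Gamma=\max_{\|x\|_\infty\le1}\sum_u\operatorname{rad}(A_ux).$$
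If $N=1$, one may replace $\kappa(q)$ by 2.

The second term in $\kappa$ is the essential one, since $K_G$ does not multiply its leading term. Its proof uses Gaussian rounding and truncation, as in classical proofs of Theorem 2.4 (see [1]). The orthogonality in Definition 4.1 makes the total Gaussian weight of a window concentrate, so that Theorem 2.4 is needed only for the remainder.

*Proof.* Subtracting the mean row from the rows of $A_u$ changes neither side. We therefore assume that $A_ux$ always has mean zero.

If $N=1$, then $A_u$ is a column $(c_a)$, and
$$\sum_a\langle\eta_a,c_av_1\rangle\le\Big\|\sum_ac_a\eta_a\Big\|\le\max_a|c_a|\le2\operatorname{rad}(c).$$
This proves the last claim.

In general, convexity allows us to assume $\|v_i\|=1$. For every $u$, fix a family $(\eta_{u,a})_a$ as in Definition 4.1. We have to bound
$$\Sigma=\sum_{u,a}\langle\eta_{u,a},(A_uv)_a\rangle .$$

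*Step 1: a direct estimate.* Let $w_i$ and $e_{u,a}$ be vectors in any real Hilbert space, with $\|w_i\|\le1$ and $\sum_a\|e_{u,a}\|^2\le s^2$ for each $u$. Apply Theorem 2.4 to the matrix with entries $\|e_{u,a}\|(A_u)_{ai}$. This gives
$$\sum_{u,a}\langle e_{u,a},(A_uw)_a\rangle\le K_G\max_{\|x\|_\infty\le1}\sum_{u,a}\|e_{u,a}\|\,|(A_ux)_a|\le K_G\,s\sqrt q\,\Gamma.\tag{4.3}$$
The last step uses $\|h\|_2\le\sqrt q\operatorname{rad}(h)$ for $h$ of mean zero, which holds because the mean minimizes $t\mapsto\|h-t\mathbf 1\|_2$. Taking $w=v$ and $e_{u,a}=\eta_{u,a}-\bar\eta_u$, and using (4.1), we get $\Sigma\le K_G\sqrt{q-1}\,\Gamma$.

*Step 2: rounding.* Let $\gamma$ be a standard Gaussian vector in the span of all the $v_i$ and $\eta_{u,a}$. Put
$$\beta=\sqrt{2/\pi},\qquad x_i=\operatorname{sign}\langle v_i,\gamma\rangle,\qquad Y_{u,a}=2R(\langle\eta_{u,a},\gamma\rangle).$$
The function $x_i$ is odd in $\gamma$, and the odd part of $Y_{u,a}$ is $\langle\eta_{u,a},\gamma\rangle$. Hence $\mathbb E\,x_iY_{u,a}=\beta\langle v_i,\eta_{u,a}\rangle$, and
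$$\beta\Sigma=\mathbb E\sum_{u,a}Y_{u,a}(A_ux)_a.\tag{4.4}$$

Let $Y_u=\sum_aY_{u,a}$ and $m=\beta\sqrt q$. Then $\mathbb EY_u=\beta\sum_a\|\eta_{u,a}\|\le m$. Define the excess
$$E_{u,a}=Y_{u,a}\Big(1-\frac m{\max(Y_u,m)}\Big).$$
The numbers $Y_{u,a}-E_{u,a}$ are nonnegative, and their sum over $a$ is at most $m$. Also $\max_a(A_ux)_a\ge0$. Since $x$ and $-x$ have the same law,
$$\mathbb E\sum_{u,a}(Y_{u,a}-E_{u,a})(A_ux)_a\le m\,\mathbb E\sum_u\max_a(A_ux)_a=m\,\mathbb E\sum_u\operatorname{rad}(A_ux)\le m\Gamma.\tag{4.5}$$

*Step 3: the excess.* Fix $u$ and put $p_a=\|\eta_{u,a}\|^2$. By orthogonality, the $Y_{u,a}$ are independent. They are distributed as $\sqrt{p_a}\,Y$, where $Y$ is twice the positive part of a standard Gaussian. The first four moments of $Y$ are $\beta$, $2$, $8\beta$ and $24$. Therefore
$$\mathbb E\big[Y_{u,a}^2(Y_u-\mathbb EY_u)^2\big]=(24-14\beta^2)p_a^2+2(2-\beta^2)p_a\sum_{a'\ne a}p_{a'}\le16p_a .$$
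Since $0\le E_{u,a}\le Y_{u,a}|Y_u-\mathbb EY_u|/m$, it follows that $\sum_a\mathbb EE_{u,a}^2\le16/m^2$.

Let $e_{u,a}$ be the odd part of $E_{u,a}$ as a function of $\gamma$. We have $E_{u,a}(\gamma)E_{u,a}(-\gamma)=0$, so $\mathbb Ee_{u,a}^2=\frac12\mathbb EE_{u,a}^2$. We apply (4.3) in the Gaussian space $L^2$, with $w_i=x_i$ and $s=\sqrt8/m$:
$$\mathbb E\sum_{u,a}E_{u,a}(A_ux)_a=\mathbb E\sum_{u,a}e_{u,a}(A_ux)_a\le\frac{\sqrt8K_G}\beta\,\Gamma.\tag{4.6}$$
Together, (4.4), (4.5) and (4.6) give
$$\Sigma\le\big(\sqrt q+\sqrt8K_G/\beta^2\big)\Gamma=\big(\sqrt q+\sqrt2\,\pi K_G\big)\Gamma.\qquad∎$$

### 4.2. The bound $K_5$

Let $M_r$ be average pooling on the windows of layer $r$, so that $(M_rh)_u=\bar h_u$. It belongs to the convex hull of $\mathcal S_r$. For $0\le s<r\le\ell+1$, put
$$W_{(r,s)}=W_{r-1}M_{r-1}W_{r-2}\cdots M_{s+1}W_s .$$

**Definition 4.3.** To a family $\delta=(\delta^0,\dots,\delta^\ell)$ with $\delta^r\in\mathcal H^{n_r}$, associate
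$$h^r=\sum_{s<r}W_{(r,s)}\delta^s\qquad(1\le r\le\ell+1).$$
The family is *feasible* if, for all $u$,
$$\|\delta^0_u\|\le1\qquad\text{and}\qquad\|\delta^r_u\|\le\Phi(h^r_u)\quad(1\le r\le\ell).$$
We define $K_5$ as the supremum of $\max_i\|h_i^{\ell+1}\|$ over feasible families.

For a ReLU window $(h,0)$, (4.2) gives $\Phi=\|h\|/2$. In that case the constraint is the usual one from [6, 21].

**Theorem 4.4.** One has
$$K\le K_5\le K\prod_{r=1}^\ell\big(1+\kappa(q_r)\big).$$
If $n_0=1$, one may replace $\kappa(q_1)$ by 2.

The use of coordinate boxes in the proof is modelled on Krivine's extension of Grothendieck's inequality to Banach lattices [12].

*Proof.* Take selections $S_r$ and a real vector $\delta^0$ in the unit cube. Define $h^1=W_0\delta^0$, $\delta^r=(S_r-M_r)h^r$ and $h^{r+1}=W_rS_rh^r$. Then $h^{r+1}=W_rM_rh^r+W_r\delta^r$, so the $h^r$ are those of Definition 4.3. After multiplication by a fixed unit vector of $\mathcal H$, the family is feasible by (4.2). Hence $K\le K_5$.

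For the upper bound, let $\mathcal R_0=[-1,1]^{n_0}$ and
$$\mathcal R_r=\operatorname{conv}\{SW_{r-1}y:\ S\in\mathcal S_r,\ y\in\mathcal R_{r-1}\}.$$
These sets are compact, convex and symmetric, and $K=\max_{y\in\mathcal R_\ell}\|W_\ell y\|_\infty$. Since each $M_r$ is an average of selections,
$$W_{(r,s)}\mathcal R_s\subset W_{r-1}\mathcal R_{r-1}\qquad(s<r).\tag{4.7}$$

Fix a feasible family, and consider the boxes
$$\mathcal B_r=\{y\in\mathbb R^{n_r}:|y_u|\le\|\delta^r_u\|\text{ for all }u\}.$$
Put $\lambda_0=1$ and $\lambda_r=\kappa(q_r)\sum_{s<r}\lambda_s$. We show by induction that
$$\mathcal B_r\subset\lambda_r\mathcal R_r.\tag{4.8}$$

This is clear for $r=0$. Let $r\ge1$ and $c\in\mathbb R^{n_r}$, and write $\varphi(c)=\max_{y\in\mathcal R_r}c\cdot y$. For $h\in W_{r-1}\mathcal R_{r-1}$, choose selections $S$ and $S'$ which respectively maximize and minimize $c_uh_{u,a}$ in each window. Both $Sh$ and $S'(-h)$ belong to $\mathcal R_r$. Therefore
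$$\sum_u|c_u|\operatorname{rad}(h_u)=\tfrac12\big(c\cdot Sh+c\cdot S'(-h)\big)\le\varphi(c).\tag{4.9}$$
We now apply Lemma 4.2 once for each $s<r$, absorbing the factors $|c_u|$ and $\|\delta_i^s\|$ into the matrices:
$$\begin{aligned}\max_{y\in\mathcal B_r}c\cdot y=\sum_u|c_u|\,\|\delta_u^r\|
&\le\sum_{s<r}\sum_u|c_u|\,\Phi\big((W_{(r,s)}\delta^s)_u\big)\\
&\le\kappa(q_r)\sum_{s<r}\max_{y\in\mathcal B_s}\sum_u|c_u|\operatorname{rad}\big((W_{(r,s)}y)_u\big)\\
&\le\kappa(q_r)\sum_{s<r}\lambda_s\,\varphi(c)=\lambda_r\varphi(c).\end{aligned}$$
The last inequality uses the induction hypothesis, (4.7) and (4.9). Since $c$ is arbitrary, the separation theorem gives (4.8).

Finally, for every output coordinate $i$, the triangle inequality together with (4.7) and (4.8) gives
$$\|h_i^{\ell+1}\|\le\sum_{s=0}^\ell\max_{y\in\mathcal B_s}(W_{(\ell+1,s)}y)_i\le K\sum_{s=0}^\ell\lambda_s=K\prod_{r=1}^\ell\big(1+\kappa(q_r)\big).$$
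If $n_0=1$, the step $r=1$ uses Lemma 4.2 only with $N=1$. ∎

### 4.3. Computation

The seminorm $\Psi$ is given by a small semidefinite program, of the kind used in quantum hypothesis testing [22].

**Lemma 4.5.** If $h\in\mathcal H^q$ has Gram matrix $G$, then
$$\Psi(h)^2=\max\Big\{\sum_{a=1}^q(Z_a)_{aa}:\ Z_1,\dots,Z_q\succeq0,\ \sum_aZ_a\preceq G\Big\}.$$

*Proof.* Given $(\eta_a)$ as in Definition 4.1, let $P_a$ be the orthogonal projection onto $\mathbb R\eta_a$. Let $Z_a$ be the Gram matrix of $(P_ah_1,\dots,P_ah_q)$. Bessel's inequality gives $\sum_aZ_a\preceq G$. Moreover,
$$\sum_a\langle\eta_a,h_a\rangle\le\sum_a\|\eta_a\|\,\|P_ah_a\|\le\Big(\sum_a(Z_a)_{aa}\Big)^{1/2}.$$

Conversely, take matrices $Z_a$ as in the statement, with $s^2=\sum_a(Z_a)_{aa}>0$. Put $Z_0=G-\sum_{a\ge1}Z_a$. For $0\le a\le q$, choose a family $(k_{a,1},\dots,k_{a,q})$ with Gram matrix $Z_a$, using mutually orthogonal subspaces for different $a$. The vectors $h'_b=\sum_{a=0}^qk_{a,b}$ have Gram matrix $G$. They differ from $h$ by an orthogonal transformation of $\mathcal H$, so $\Psi(h')=\Psi(h)$. The choice $\eta_a=k_{a,a}/s$ gives $\Psi(h')\ge s$. ∎

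**Proposition 4.6.** A rational number $B$ with $K\le B\le K_5+K/100$ can be computed in time polynomial in the size of the network, uniformly over all types.

*Proof.* Index the vectors $\delta_u^r$ by $j=(r,u)$, and let $X$ be their Gram matrix. For $r\ge1$, let $C_j$ be the matrix with $C_j\delta=(h^r_{u,a}-\bar h_u^r)_a$. It involves only layers before $r$. Let $c_i$ be the row with $c_i\delta=h_i^{\ell+1}$. For a rational $\varepsilon\in(0,1]$, maximize $c_iXc_i^T$ subject to
$$\begin{gathered}X\succeq0,\qquad X_{jj}\le1\quad(r=0),\\
Z_{j,a}\succeq0,\qquad\sum_aZ_{j,a}\preceq C_jXC_j^T+\varepsilon^2I,\qquad X_{jj}\le\sum_a(Z_{j,a})_{aa}\quad(r\ge1).\end{gathered}$$
Let $V_\varepsilon$ be the square root of the largest optimum over $i$. Lemma 4.5 gives $V_\varepsilon\ge K_5$.

Choose an integer $\Lambda$ of polynomial bit length which bounds all the numbers $\sqrt{q_r}$, $\sqrt{q_r}\|C_j\|_\infty$ and $\|c_i^T\|_1$. Adding $\varepsilon^2I$ to a Gram matrix amounts to adding new orthogonal vectors of length $\varepsilon$. By Lemma 4.5, any $X$ satisfying the constraints is thus the Gram matrix of a family with
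$$\|\delta_j\|\le\Psi(C_j\delta)+\Lambda\varepsilon\qquad(r\ge1).\tag{4.10}$$
Shorten these vectors, layer after layer, just enough to make the family feasible. The largest displacement $\Delta_r$ up to layer $r$ satisfies $\Delta_0=0$ and $\Delta_r\le\Lambda(\varepsilon+\Delta_{r-1})$. Hence
$$V_\varepsilon\le K_5+(2\Lambda)^{\ell+1}\varepsilon .$$

By (4.10), all $\|\delta_j\|$ are at most $(2\Lambda)^\ell$, so the constraint set lies in a ball of radius $2^{\rm poly}$. It also contains a ball of radius $\varepsilon^22^{-\rm poly}$ around the point $X=\frac{\varepsilon^2}4I$, $Z_{j,a}=\frac{\varepsilon^2}{2q_r}I$. The ellipsoid method [7] therefore computes $V_\varepsilon$ within $\varepsilon$, in time polynomial in the size of the network and in $\log(1/\varepsilon)$.

Let $D$ be the product of the denominators of all the weights, so that $DK$ is an integer. With $\varepsilon$ exponentially small, we obtain a rational $B'\in[K_5,K_5+1/(100D)]$. Return $B=\lfloor DB'\rfloor/D$, which is at least $K$. If $K=0$, then $K_5=0$ by Theorem 4.4, and $B=0$. Otherwise $K\ge1/D$, and $B\le K_5+K/100$. ∎

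**Theorem 4.7.** For every type,
$$\alpha_\infty\le\prod_{r=1}^\ell(\sqrt{q_r}+9)\qquad\text{and}\qquad\alpha_1\le9\prod_{r=2}^\ell(\sqrt{q_r}+9).$$

*Proof.* The first inequality follows from Theorem 4.4, Proposition 4.6 and $1+\kappa(q)<\sqrt q+8.93$.

For the second, consider the networks $g_j(t)=\|g(te_j)\|_1$, $j\le n_0$, with scalar input and output. The absolute values are computed by one more pooling layer, with windows $(h,-h)$. The ideal bound of $g_j$ is the maximum of $\|W_\ell S_\ell\cdots S_1W_0e_j\|_1$ over all selections. Its maximum over $j$ is the ideal bound $K$ of $g$ in the $l^1$ norm.

Apply Proposition 4.6 to each $g_j$ and return the largest result. The case $n_0=1$ of Theorem 4.4, together with $\kappa(2)=K_G$, gives the factor
$$3(1+K_G)\prod_{r=2}^\ell\big(1+\kappa(q_r)\big)+\frac1{100}.$$
Since $3(1+K_G)<8.35$, the claim follows. ∎

Theorems 3.3 and 4.7 together give the two chains of inequalities stated in the introduction.

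## 5. Examples

All constants in this section refer to the $l^\infty$ norm.

### 5.1. A single window

For $g(x)=\max(x_1,\dots,x_q)$ one has $L=K=1$, and the implicit splitting gives $q$. For input vectors in the unit ball with $t=\|\bar h\|$, (4.2) bounds the norm of the output by
$$t+\sqrt{(q-1)(1-t^2)}\le\sqrt q.$$
Orthonormal inputs $h_a$, with $\eta_a=h_a/\sqrt q$ and a deviation parallel to $\bar h$, attain this value. So $K_5=\sqrt q$, and the leading term in Theorem 4.4 is sharp without any complexity assumption.

The loss is easy to repair on this particular network. Theorem 3.3 shows that no polynomial-time method removes it on all networks, unless P = NP.

### 5.2. Hadamard weights

Let $H$ be an $n\times n$ Hadamard matrix. Write $g(x)=\|Hx\|_1$ as a ReLU network with $W_0=\binom{H}{-H}$ and $W_1=\mathbf 1^T$. With "abs" denoting entrywise absolute values, the best bound of [17] is
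$$K_4=\tfrac12\big(\|W_1W_0\|+\|W_1^{\rm abs}W_0^{\rm abs}\|\big)=n^2 .$$
In Definition 4.3 the averaged terms cancel, and the output has norm at most $\sum_u\|(H\delta^0)_u\|\le n^{3/2}$. Hence $K\le K_5\le n^{3/2}$. Thus $K_4/K\ge\sqrt n$ is unbounded within a single type.

### 5.3. Sums of maxima

For $g(x)=\sum_u\max_{a\in[q]}(A_ux)_a$, exchanging the maxima over $x$ and over the selections gives
$$K=\max_{\|x\|_\infty\le1}g(x)\le L.$$
So $L=K$ on this class. The class contains the hard networks from the first part of the proof of Theorem 3.3 whenever all their nonlinear layers are pooling layers. If P ≠ NP, the best polynomial-time factor for the true Lipschitz constant therefore lies in $[c_\star\sqrt q,\ \sqrt q+9]$.

These networks can be written with weight sharing. If $q=m^2$, regard each $u$ as a channel carrying an $m\times m$ image. The first layer is then a convolution applied to a zero-padded image with one pixel and $N$ channels. For $m=2^t$, the maximum is computed by $t$ consecutive $2\times2$ pooling layers with stride 2. For this architecture the best factor lies between $c_\star2^t$ and $2^t+9$.

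## 6. Conclusion

The dependence on the pooling windows in [17] can be reduced to $\sqrt q+O(1)$ per layer, with no dependence on the widths. Unless P = NP, the rate per layer cannot be brought below $\sqrt q$, by another splitting or by any other polynomial-time method. Changing the $l^p$ norm can save only the first layer.

These are worst-case statements. We have not tested $K_5$ on trained networks, and its semidefinite program is large. The additive constant also remains open, and it matters for small windows. For $2\times2$ pooling layers separated by arbitrary weights, our results place the rate per layer between $2$ and $1+\sqrt3K_G<4.09$.
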